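# I-PROJECTIONS UNDER THREE MARGINALS AND ONE MOMENT CONSTRAINT HAVE NO BOREL CRITERION

Claude

*Autonomous unpublished manuscript*

Csiszár gave one necessary and one sufficient condition for a probability distribution to be the *I*-projection of $R$ under linear constraints. We show that no Borel condition closes the gap between them. The constraints of our example prescribe three equal discrete marginals on the line and require $x+y-2z$ to have mean zero. The strictly positive $R$ with a certain fixed *I*-projection form a complete coanalytic set. Under the same constraints, existence of the *I*-projection is not a Borel property of $R$, and no Borel map finds it, wherever it exists, within a certain fixed error. When at most countably many constraint functions are unbounded, a transfinite iteration of Fatou's lemma does characterize the *I*-projection. In the example, every countable ordinal is the exact number of iterations needed for some $R$.

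*AMS 2020 subject classifications.* Primary 60E05, 62B10; Secondary 03E15, 49K27.

*Key words and phrases.* *I*-projection, given marginals, Lagrange multipliers, coanalytic set, Cantor–Bendixson rank.

**1. Introduction.** We write $P,Q,R$ for PD's (probability distributions) on a measurable space $X$, $q_R$ for the $R$-density of $Q$, $I(P\|R)$ for *I*-divergence and $|P-Q|$ for variation distance. The *I*-projection of $R$ on a convex set $\mathcal E$ is the minimizer of $I(P\|R)$ over $\mathcal E$, provided that the minimum is finite and attained. It is unique. We are concerned with the sets

$$\mathcal E=\Big\{P:\ f_\gamma\in L_1(P),\ \int f_\gamma\,dP=0\ \text{ for all }\gamma\in\Gamma\Big\}.\tag{1.1}$$

Two results of Csiszár [3, Theorems 2.1 and 2.2] will be used. The *I*-projection on a variation-closed convex set exists if some member has finite divergence from $R$. Further, a $Q\in\mathcal E$ with $I(Q\|R)<\infty$ is the *I*-projection iff

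$$\int\log q_R\,dP\ge I(Q\|R)\quad\text{for all }P\in\mathcal E\text{ with }I(P\|R)<\infty.\tag{1.2}$$

Condition (1.2) refers to every competitor $P$. One would like to replace it by a statement on the form of $q_R$. For strictly positive $q_R$, Theorem 3.1 of [3] says that it is sufficient for $\log q_R$ to lie in the span of $1$ and the $f_\gamma$, and necessary for it to lie in the $L_1(Q)$-closure of this span. An example given there shows that neither condition is a characterization.

Later work has settled many cases. Finitely many constraints are treated by Csiszár and Matúš [4]. Two marginals are treated by Rüschendorf and Thomsen [13], who correct Corollary 3.1 of [3]. Léonard [10], [11] characterizes the minimizer for infinitely many constraints under exponential integrability and an interiority assumption; see also [2]. It is natural to expect that a suitable closure, between the two above, gives the general answer.

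Our main result, Theorem 3.1, limits what any such answer can be. We take $X$ countable and fix one $\mathcal E$, given by three marginals and one integral constraint, and one strictly positive $Q\in\mathcal E$. The strictly positive $R$ that project onto $Q$ form a complete coanalytic set. This set is not Borel, so it cannot be described by countably many limits, series and comparisons involving the probabilities of $R$. It is not even analytic. Hence no criterion of the form "there are multipliers in some Polish space satisfying a Borel condition" can be correct.

For the same $\mathcal E$, the other two problems of [3] are also obstructed. Existence of the *I*-projection has no Borel criterion. No iteration with Borel steps converges to the *I*-projection for all strictly positive $R$ that have one.

Section 2 contains the positive results against which the example is to be measured. If at most countably many $f_\gamma$ are unbounded, the *I*-projection is characterized by a transfinite iteration of the limit passage in Csiszár's example. For two marginals on countable sets, finitely many integral constraints and strictly positive $Q$, ordinary multipliers suffice. The construction is in Section 3. In Section 4 we compute the length of the iteration in the example and find that all countable ordinals occur.

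Several ingredients are old. Simons [16] observed that the expectation of a sum of three variables, unlike that of two, is not determined by the marginals. Our basic perturbation is the doubling construction of Puccetti, Rigo, Wang and Wang [12], carried out along the branches of a tree. That the compact sets of rationals form a non-Borel family is due to Hurewicz [6], and trees were linked with stopping problems by Dellacherie [5]. The iteration of Section 2 is modelled on Banach's weak* derived sets [1]; for their orders see Sarason [14] and Kechris and Louveau [8]. We know of no earlier non-Borelness result for entropy minimization.

**2. General results on multipliers.** In this section $R$ is fixed, functions equal $R$-a.e. are identified, and all but countably many $f_\gamma$ are bounded. Let $w_m$ be $1$ plus the sum of the absolute values of the first $m$ unbounded $f_\gamma$ (of all of them, if there are fewer). Call a sequence of functions $h_n:X\to[-\infty,\infty)$ *controlled* if

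$$\sup_n\int\exp(th_n-w_m)\,dR<\infty\quad\text{for some }t>0\text{ and some }m.\tag{2.1}$$

A single function is controlled if the constant sequence is. In (2.1) one may decrease $t$ and increase $m$. By convexity of the exponential, sums and positive multiples of controlled sequences are controlled.

Let $\mathcal C_0$ be the linear span of the $f_\gamma$. For a countable ordinal $\alpha>0$, let $\mathcal C_\alpha$ consist of the controlled functions $h$ such that

$$h\ge\limsup_n h_n\quad\text{for a controlled sequence }h_n\in\bigcup_{\beta<\alpha}\mathcal C_\beta .$$

By induction, the $\mathcal C_\alpha$ are increasing convex cones.

LEMMA 2.1. *If (2.1) holds, $I(P\|R)<\infty$ and $w_m\in L_1(P)$, then the $h_n^+$ are uniformly $P$-integrable. Consequently $\int\limsup h_n\,dP\ge\limsup\int h_n\,dP$.*

PROOF. Put $\zeta_n=th_n-w_m$. The inequality $p\zeta\le p\log^+(p/c)+ce^\zeta$ gives

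$$\int_A\zeta_n^+\,dP\le\int_A\log^+(p_R/c)\,dP+c\int e^{\zeta_n}\,dR$$

for all $A$ and $c>0$. Choosing first $c$ and then $P(A)$ small proves uniform integrability. Fatou's lemma now applies.

THEOREM 2.1. *A $Q\in\mathcal E$ with $I(Q\|R)<\infty$ is the I-projection of $R$ on $\mathcal E$ iff $\log q_R-I(Q\|R)\in\mathcal C_\alpha$ for some countable ordinal $\alpha$.*

The least such $\alpha$ will be called the *order* of the *I*-projection.

PROOF. By Lemma 2.1 and induction, $\int h\,dP\ge0$ whenever $h\in\mathcal C_\alpha$, $P\in\mathcal E$ and $I(P\|R)<\infty$. Sufficiency follows from (1.2).

For necessity put $\mathcal C=\bigcup_\alpha\mathcal C_\alpha$. Let $Y$ be the Fréchet space of functions $p$ for which all the norms $\|p\|_{L\log L(R)}+\int|p|w_m\,dR$ are finite. The dual of $L\log L$ is the exponential Orlicz space [9]. By the Hahn–Banach theorem, $Y'$ therefore consists of the real functions $h$ with $|h|$ controlled. Moreover, on the polar $B$ of a convex neighborhood of $0$, the integrals $\int\exp(t|h|-w_m)\,dR$ are bounded for some fixed $t,m$.

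Choose $c_m$ with $R(w_m>c_m)<2^{-m}$ and put $p_0=(1+\sup_m w_m/c_m)^{-1}$. Then $p_0>0$ a.e. and $p_0L_\infty\subset Y$. A weak* closure point $h$ of the convex set $\mathcal C\cap B$ thus lies in its weak closure in $L_1(p_0R)$, hence in its norm closure there. So $h$ is the a.e. limit of a sequence in $\mathcal C\cap B$. This sequence is controlled, and therefore $h\in\mathcal C$.

The Krein–Šmulian theorem [15, IV.6.4] states that a convex set in the dual of a Fréchet space is weak* closed if its intersections with all such polars are. Hence $\mathcal C\cap Y'$ is weak* closed.

This cone contains the functions $\pm f_\gamma$ and all nonnegative members of $Y'$. Any $p\in Y$ that is nonnegative on it is therefore zero or a positive multiple of the density of some $P\in\mathcal E$ with $I(P\|R)<\infty$. By (1.2) and the bipolar theorem,

$$h_n=\max(\log q_R-I(Q\|R),-n)\in\mathcal C .$$

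Since $e^{h_n}\le q_R+1$, this sequence is controlled. Its limit belongs to $\mathcal C$, as required.

REMARK. The example of [3] has order $1$. The order is at most $1$ whenever the usual dual equality

$$I(Q\|R)=\sup_{h\in\mathcal C_0}\Big(-\log\int e^h\,dR\Big)$$

holds, as it does for bounded constraints [10]. Indeed, for a maximizing sequence $h_n$, the PD's $R_n$ proportional to $e^{h_n}R$ satisfy $I(Q\|R_n)\to0$. By Pinsker's inequality, a subsequence of the controlled sequence $h_n$ tends a.e. to $\log q_R-I(Q\|R)$.

The next statement is a routine consequence of the truncation argument for two marginals, cf. [16]. It shows why we shall need three.

THEOREM 2.2. *Let $X$ be a product of two countable sets, and let $\mathcal E$ be given by the two marginals and by $\int f_i\,dP=0$, $i\le k$. A strictly positive $Q\in\mathcal E$ with $I(Q\|R)<\infty$ is the I-projection of $R$ iff*

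$$\log q_R=a(x)+b(y)+\sum_{i\le k}t_if_i(x,y)$$

*for some real functions $a,b$ and constants $t_i$.*

PROOF. Consider the finitely supported signed measures with zero marginals. If $Q$ is optimal, then $\log q_R$ annihilates those that are annihilated by $f_1,\dots,f_k$. Hence some $\log q_R-\sum t_if_i$ annihilates them all, and so has the form $a(x)+b(y)$.

Conversely, let $P\in\mathcal E$ with $I(P\|R)<\infty$. Then $a+b\in L_1(Q)$, and $(a+b)^+\in L_1(P)$ by Lemma 2.1. Truncate $a$ and $b$ at $\pm n$. The sum of the truncations lies between $0$ and $a+b$, and has the same integral under $P$ and $Q$. Letting $n\to\infty$ gives equality in (1.2).

**3. Three marginals and one integral constraint.** For countable $X$, let $\mathcal P$ be the Polish space of strictly positive PD's with the variation topology. Our reference for descriptive set theory is [7].

THEOREM 3.1. *There exist a countable set $V\subset[0,\infty)$, a PD $\mu$ on $V$ and a strictly positive PD $Q$ on $X=V^3$ with the following properties. Let $\mathcal E$ consist of the PD's whose three marginals equal $\mu$ and under which $f=x+y-2z$ is integrable with mean $0$. Then $Q\in\mathcal E$, and:*

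(i) *the set of $R\in\mathcal P$ whose I-projection on $\mathcal E$ is $Q$ is complete coanalytic;*

(ii) *the set of $R\in\mathcal P$ having an I-projection on $\mathcal E$ is not analytic;*

(iii) *there is $c_0>0$ such that no Borel map from $\mathcal P$ to the PD's is at variation distance less than $c_0$ from the I-projection at every $R$ that has one.*

The integral constraint cannot be omitted. The PD's with the given marginals form a compact set, and $I$ is jointly lower semicontinuous. The minimum over that set is therefore a lower semicontinuous function of $R$, and the *I*-projection has a Borel graph.

We first describe the construction. Below, $C$ denotes constants that depend only on it.

Let $W$ be the set of finite 0–1 words with no two adjacent 1's. Let $\Omega$ be the compact space of infinite sequences with the same property, and $\Omega_0$ the countable set of those with finitely many 1's. We write $u\preceq a$ if $u$ is a prefix of $a$, and $[v]=\{\omega\in\Omega:v\preceq\omega\}$. A *tree* is a nonempty set $T$ of finite sequences closed under prefixes, and $[T]$ is its set of infinite branches. There are at most $2(5/3)^n$ words of length $n$, so

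$$\sum_{v\in W}(1+|v|)^2\,2^{-|v|}<\infty.\tag{3.1}$$

Put $V=W\cup\{o\}$, with $|o|=0$; it will be embedded in the line later. Let $v^-$ be $v$ without its last letter, with $\emptyset^-=o$. Put $\lambda(v)=2^{|v|}$ on $W$ and $\lambda(o)=0$. For a function $\varphi$ on $V$ write

$$D\varphi(x,y,z)=\varphi(x)+\varphi(y)-2\varphi(z).$$

We single out the diagonal cells $\bar v=(v,v,v)$, $v\in V$, and the cells

$$s_v=(v,o,v^-),\qquad s'_v=(o,v,v^-),\qquad e_v=(o,o,v)\qquad(v\in W).$$

Let $G$ be the set of all other cells. Put $\Lambda=\lambda(x)+\lambda(y)+\lambda(z)$ on $G$ and $\Lambda=0$ elsewhere.

Define $\mu(v)=\kappa(1+|v|)2^{-|v|}$ on $W$ and $\mu(o)=2\kappa$, where $\kappa$ normalizes. Let $\Delta$ be the PD on the diagonal with marginals $\mu$. For $a\in W\cup\Omega$ put

$$N_a=\sum_{v\preceq a}2^{-|v|}\big(\delta_{s_v}+\delta_{s'_v}-\delta_{\bar v}\big)-2\delta_{\bar o}+2^{-|a|}\delta_{e_a},$$

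omitting the last term if $a\in\Omega$. All three marginals of $N_a$ vanish. Thus $P_a=\Delta+\kappa N_a$ is a PD with marginals $\mu$.

Let $Q_0$ give mass $c\exp(-4^{|x|+|y|+|z|})$ to each nondiagonal cell, and fill its diagonal so that the marginals are $\mu$. We take $c>0$ so small that $Q_0(\bar v)\ge\mu(v)/2$ for all $v$. With $\beta_v$ proportional to $4^{-|v|}$ and of sum $1$, put

$$Q=\tfrac12\Big(Q_0+\sum_{v\in W}\beta_vP_v\Big).$$

This PD is strictly positive, has marginals $\mu$, and is symmetric in $x,y$. Moreover,

$$\tfrac14\mu(v)\le Q(\bar v)\le\mu(v),\qquad C^{-1}8^{-|v|}\le Q(s_v),\,Q(e_v)\le C8^{-|v|},\tag{3.2}$$

and $\int e^{t\Lambda}dQ<\infty$ for every $t$.

For $A\subset W$ write $g_A=D(\lambda1_A)$. If $T\subset W$ is a tree, then $|g_T|\le2\Lambda$ on $G$. Off $G$, its only nonzero values are

$$\begin{aligned}&1&&\text{at }s_\emptyset,\ s'_\emptyset,\\&-2^{|u|}&&\text{at }s_u,\ s'_u\text{ with }u^-\in T,\ u\notin T,\\&-2^{|v|+1}&&\text{at }e_v\text{ with }v\in T.\end{aligned}\tag{3.3}$$

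Let $\mathcal G$ be the set of countable convex combinations $g=\sum c_kg_{T_k}$ of such functions. With this representation associate the function $\pi_g=\sum c_k1_{[T_k]}$ on $\Omega$. Every $g\in\mathcal G$ satisfies $g\le1+2\Lambda$.

Call $P$ *admissible* if its marginals are $\mu$ and $\int\Lambda\,dP<\infty$. For such $P$ and $v\in W$ put

$$F_P(v)=2^{|v|}\big(P(s_v)+P(s'_v)\big),\qquad\sigma_P(v)=2^{|v|}\int_GD1_{\{v\}}\,dP .$$

Note that $\sum_v|\sigma_P(v)|\le2\int\Lambda\,dP$. The marginal constraints make $F_P$ a flow on $W$ with summable sources $\sigma_P$. The next lemma identifies the part of the flow that escapes to infinity.

LEMMA 3.1. *For admissible $P$ there is a finite measure $\nu_P$ on $\Omega$ with*

$$\nu_P[v]=\lim_{n\to\infty}\sum_{u\succeq v,\ |u|=n}F_P(u).$$

*Both $F_P(v)$ and $\nu_P(\Omega)$ are at most $1+2\int\Lambda\,dP$, and*

$$\nu_P[v]-F_P(v)\le\sum_{u\succeq v}|\sigma_P(u)|,\qquad\lim_{n\to\infty}\sum_{|v|=n}\big|\nu_P[v]-F_P(v)\big|=0.\tag{3.4}$$

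*Every $g\in\mathcal G$ is $P$-integrable, and*

$$\int g\,dP=\int\pi_g\,d\nu_P.\tag{3.5}$$

PROOF. Drop the index $P$. Equality of the marginals gives $\int D1_{\{v\}}\,dP=0$, that is,

$$F(v)+\sigma(v)=\sum_{u^-=v}F(u)+2^{|v|+1}P(e_v).$$

Sum this over the words of length less than $n$ in a tree $T$:

$$\sum_{\substack{u\in T\\|u|=n}}F(u)=F(\emptyset)-\sum_{\substack{u^-\in T,\ u\notin T\\|u|\le n}}F(u)-\sum_{\substack{v\in T\\|v|<n}}\big(2^{|v|+1}P(e_v)-\sigma(v)\big).\tag{3.6}$$

Taking $T=W$ shows that each level sum of $F$ is at most $1+2\int\Lambda\,dP$. It also shows that $d(v)=2^{|v|+1}P(e_v)-\sigma(v)$ is absolutely summable. The limit defining $\nu[v]$ thus exists and equals $F(v)-\sum_{u\succeq v}d(u)$. It is nonnegative and additive on cylinders, so it defines a measure, and (3.4) follows.

By (3.4), the left side of (3.6) tends to $\nu[T]$. It is nonnegative, so the series on the right converge absolutely. By (3.3), $g_T$ is integrable and the right side tends to $\int g_T\,dP$. This proves (3.5) for $g_T$. Also $\int|g_T|\,dP\le2\int g_T^+\,dP\le2+4\int\Lambda\,dP$, so we may sum over convex combinations.

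Clearly $P\mapsto\nu_P$ is affine. Also $\nu_{P_\omega}=2\kappa\delta_\omega$ for $\omega\in\Omega$, and $\nu_Q=0$ by (3.2).

We can now define the integral constraint. For $\omega\in\Omega$, let $A_\omega$ be its tree of prefixes and write $g_\omega=g_{A_\omega}$. Enumerate $\Omega_0$ as $r_0,r_1,\dots$. For $0<\tau<1$ put $\varepsilon(r_j)=(1-\tau)\tau^j$, and put $\varepsilon=0$ off $\Omega_0$. Define

$$\psi(v)=\sum_{r\in[v]\cap\Omega_0}\varepsilon(r),\qquad\varphi=\lambda\psi,\qquad f=D\varphi=\sum_{r\in\Omega_0}\varepsilon(r)g_r,$$

with $\varphi(o)=0$. For distinct $v,v'\in V$, the difference $\varphi(v)-\varphi(v')$ is a nonzero analytic function of $\tau$. We may therefore fix $\tau$ so that $\varphi$ is injective. On identifying $V$ with $\varphi(V)$, the function $f$ becomes $x+y-2z$.

Since $f\in\mathcal G$ and $\pi_f=\varepsilon$, Lemma 3.1 shows that

$$\text{an admissible }P\text{ belongs to }\mathcal E\text{ iff }\nu_P(\Omega_0)=0.\tag{3.7}$$

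In particular $Q\in\mathcal E$, and $P_\omega\in\mathcal E$ for $\omega\notin\Omega_0$.

For $g\in\mathcal G$ let $R_g\in\mathcal P$ be proportional to $e^gQ$. Write $R_T$ for $R_{g_T}$. Recall the inequality

$$\int h\,dP\le I(P\|Q)+\log\int e^h\,dQ\qquad(h\ge0).\tag{3.8}$$

The function $\Lambda$ has all exponential moments under both $Q$ and $R_g$. So a PD with marginals $\mu$ is admissible as soon as its divergence from either is finite. For admissible $P$, (3.5) gives $I(Q\|R_g)<\infty$ and

$$I(P\|R_g)-I(Q\|R_g)=J_g(P),\quad\text{where}\quad J_g(P)=I(P\|Q)-\int\pi_g\,d\nu_P.\tag{3.9}$$

LEMMA 3.2. *$Q$ is the I-projection of $R_g$ on $\mathcal E$ iff $\pi_g$ vanishes outside $\Omega_0$.*

PROOF. If $\pi_g$ so vanishes, then $J_g(P)=I(P\|Q)$ for all admissible $P\in\mathcal E$, by (3.7).

For the converse, all $P_\omega$, $\omega\in\Omega$, are dominated by the finite measure

$$\bar P=\Delta+\kappa\sum_{v\in W}2^{-|v|}(\delta_{s_v}+\delta_{s'_v}).$$

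Its $Q$-density $\bar p$ belongs to $L\log L(Q)$, by (3.1) and (3.2). Put $\Phi(s)=s\log s-s+1$. As $t\downarrow0$,

$$I\big((1-t)Q+tP_\omega\,\|\,Q\big)\le\Phi(1-t)+\int\Phi(1+t\bar p)\,dQ=o(t),$$

because $\Phi(1+t\bar p)/t$ decreases to $0$. Hence, uniformly in $\omega$ and $g$,

$$J_g\big((1-t)Q+tP_\omega\big)\le o(t)-2\kappa t\,\pi_g(\omega).\tag{3.10}$$

If $\omega\notin\Omega_0$ and $\pi_g(\omega)>0$, this gives a member of $\mathcal E$ better than $Q$.

Thus, for a tree $T$, the PD $Q$ is the *I*-projection of $R_T$ exactly when every branch of $T$ is eventually zero. Parts (ii) and (iii) require information on the minimizer in the opposite case.

LEMMA 3.3. *There are constants $\theta,c_0>0$, an integer $n_0$ and a sequence $\eta_n\to0$ with the following property. Let $g\in\mathcal G$ satisfy $\pi_g(\omega)\ge\frac12$ for some $\omega\notin\Omega_0$, and let $P$ be the I-projection of $R_g$ on $\mathcal E$. Then*

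$$\int\pi_g\,d\nu_P\ge\theta,\qquad\sum_{|u|\ge n}|\sigma_P(u)|\le\eta_n,\qquad|P-Q|\ge2c_0,$$

*and $P(\bar u)\ge\mu(u)/2$ for $|u|\ge n_0$.*

PROOF. Fixing a small $t$ in (3.10) gives $J_g(P)\le-\theta$. This proves the first bound. It also gives

$$I(P\|Q)\le\nu_P(\Omega)\le1+2\int\Lambda\,dP.$$

Now (3.8) with $h=4\Lambda$ shows that $\int\Lambda\,dP$ and $I(P\|Q)$ are at most $C$.

Let $\Lambda_n$ be the restriction of $\Lambda$ to the cells with a coordinate of length at least $n$. By (3.8),

$$\sum_{|u|\ge n}|\sigma_P(u)|\le2\int\Lambda_n\,dP\le\frac2M\Big(C+\log\int e^{M\Lambda_n}\,dQ\Big)\qquad(M>0).$$

The logarithm tends to $0$ as $n\to\infty$ for each $M$, which yields $\eta_n$.

By (3.4), $\sum_{|v|=n}F_P(v)\ge\theta-\eta_n$. The corresponding sum for $Q$ tends to $0$, and the two sums differ by at most $2^n|P-Q|$. Fixing a large $n$ yields $c_0$.

Finally, the first marginal gives

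$$\mu(u)-P(\bar u)\le2^{-|u|}\Big(F_P(u)+\int\Lambda\,dP\Big)\le C2^{-|u|}.$$

This is at most $\mu(u)/2$ for large $|u|$.

We shall improve a PD $P$ with $I(P\|Q)<\infty$ by changing it to another, $P'$, with marginals $\mu$. Put $\ell=\log(P'/Q)$. By convexity,

$$I(P'\|Q)-I(P\|Q)\le\int\ell\,d(P'-P),\tag{3.11}$$

provided the positive terms on the right are summable. The marginal constraints and (3.2) always give

$$\ell(\bar u)\le\log4,\qquad\ell(s_u),\ \ell(s'_u),\ \ell(e_u)\le|u|\log4+\log(1+|u|)+C.\tag{3.12}$$

LEMMA 3.4. *If a tree $T\subset W$ has exactly one branch outside $\Omega_0$, then $R_T$ has an I-projection on $\mathcal E$.*

PROOF. Let $\omega$ be that branch. The set of all PD's with marginals $\mu$ is variation-closed, so $R_{g_\omega}$ has an *I*-projection $P$ on it. By (3.9), $P$ minimizes $I(P\|Q)-\nu_P\{\omega\}$ over all admissible PD's. On the admissible members of $\mathcal E$ this functional equals $J_{g_T}$. It is therefore enough to prove that $P\in\mathcal E$.

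By uniqueness, $P$ is symmetric in $x,y$. Suppose $\nu_P\{r\}>0$ for some $r\in\Omega_0$. By (3.4) there is $c>0$ such that $P(s_u)=P(s'_u)\ge2c\,2^{-|u|}$ for all long prefixes $u$ of $r$. Let $v\preceq r$ have large length $n$, and put

$$P'=P+c(N_v-N_r)=P+c2^{-n}\delta_{e_v}+c\sum_{u\preceq r,\ |u|>n}2^{-|u|}\big(\delta_{\bar u}-\delta_{s_u}-\delta_{s'_u}\big).$$

Then $P'$ is admissible and $\nu_{P'}\{\omega\}=\nu_P\{\omega\}$. For the $u$ in the sum, (3.2) gives $\ell(s_u)=\ell(s'_u)\ge n\log4+\log c-C$. By (3.11) and (3.12),

$$I(P'\|Q)-I(P\|Q)\le c2^{-n}\big(-n\log4+\log(1+n)-2\log c+C\big).$$

This is negative for large $n$, a contradiction. Hence $\nu_P(\Omega_0)=0$.

PROOF OF THEOREM 3.1. Write a word or sequence as $0^{k_1}1\,0^{k_2+1}1\,0^{k_3+1}1\cdots$, ignoring final zeros, and call $(k_1,k_2,\dots)$ its *code*. Coding is a bijection from $\Omega\setminus\Omega_0$ onto $\mathbb N^{\mathbb N}$. For a tree $U$ on $\mathbb N$, let $T(U)$ be the tree of words whose code lies in $U$. The branches of $T(U)$ outside $\Omega_0$ correspond bijectively to the branches of $U$.

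The value of $g_{T(U)}$ at any cell depends continuously on $U$. The bound $g\le1+2\Lambda$ then makes $U\mapsto R_{T(U)}$ continuous. We use the classical fact that the *well-founded* trees, those without a branch, form a complete coanalytic set [7].

(i) The set in question is coanalytic, since it is defined by $I(Q\|R)<\infty$ and the condition "$I(P\|R)\ge I(Q\|R)$ for all $P$ in the Borel set $\mathcal E$". By Lemma 3.2, it contains $R_{T(U)}$ iff $U$ is well-founded.

(ii) Let $U^k$ consist of the empty sequence and the sequences $(j,s)$ with $j\ge k$, $s\in U$. For a large constant $k_0\ge\max(2,n_0)$, independent of $U$, put

$$g=\Big(1-\frac1{k_0}\Big)g_{T(U^{k_0})}+\sum_{k>k_0}\Big(\frac1{k-1}-\frac1k\Big)g_{T(U^k)}.$$

Again $R_g$ depends continuously on $U$. If $\omega\notin\Omega_0$ has code $(j,s)$, then $\pi_g(\omega)=1-1/j$ when $j\ge k_0$ and $s\in[U]$. Otherwise $\pi_g(\omega)=0$. For well-founded $U$, the *I*-projection exists by Lemma 3.2. It remains to show that it does not exist when $U$ has a branch.

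Suppose that $P$ is the *I*-projection, and write $\nu,F$ for $\nu_P,F_P$. Lemma 3.3 applies, and $P$ is symmetric in $x,y$. Call a word $u$ *thin* if $|u|>k_0$ and either $\nu[u]\le4^{-|u|}$ or $F(u)<\nu[u]/2$. In the second case, $\nu[u]\le2\sum_{u'\succeq u}|\sigma_P(u')|$ by (3.4). Summing over the minimal words of this kind, we see that the sequences with a thin prefix have $\nu$-measure at most

$$\sum_{|u|>k_0}4^{-|u|}+2\eta_{k_0}.$$

Take $k_0$ so large that this is less than $\theta$. Since $\int\pi_g\,d\nu\ge\theta$, there is $j\ge k_0$ for which the set

$$\{\omega\in[0^j1]\setminus\Omega_0:\ \pi_g(\omega)=1-1/j,\ \omega\text{ has no thin prefix}\}$$

has $\nu$-measure $m>0$. Let $\nu_0$ be the restriction of $\nu$ to this set. Choose $\omega'\in[0^{2j}1]\setminus\Omega_0$ with $\pi_g(\omega')=1-1/(2j)$, and put

$$P'=P+t\Big(mN_{\omega'}-\int N_\omega\,d\nu_0(\omega)\Big),\qquad t=\min\Big(\frac18,\frac\kappa{4m}\Big).$$

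Only cells $s_u,s'_u,\bar u$ with $|u|>j$ change. Those with $|u|=n$ change by $6tm2^{-n}$ in all.

Mass is removed in two places. The first is at $s_u,s'_u$ with $\nu_0[u]>0$. Such $u$ is not thin, so

$$P'(s_u)=P'(s'_u)\ge2^{-|u|}\big(\tfrac12F(u)-\tfrac18\nu[u]\big)\ge8^{-|u|-1}.$$

The second is at $\bar u$ with $u\preceq\omega'$, where $P'(\bar u)\ge\mu(u)/4$ by Lemma 3.3. Thus $P'$ is an admissible PD, and $\ell\ge-C$ wherever mass is removed. Using (3.12) where mass is added, we get from (3.11)

$$I(P'\|Q)-I(P\|Q)\le C\,tm\,j2^{-j}.$$

On the other hand, $\nu_{P'}=\nu+2t(m\delta_{\omega'}-\nu_0)$. So $P'\in\mathcal E$, and the integral of $\pi_g$ increases by $tm/j$. Therefore

$$J_g(P')-J_g(P)\le tm\,(Cj2^{-j}-1/j)<0,$$

provided $k_0$ was chosen large enough. This contradiction proves (ii).

(iii) Suppose that a Borel map $\Pi$ has the stated accuracy, with $c_0$ from Lemma 3.3. Then

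$$\mathcal B=\{U:\ |\Pi(R_{T(U)})-Q|\ge c_0\}$$

is Borel. It contains no well-founded tree, by Lemma 3.2. It contains every tree with exactly one branch, by Lemmas 3.3 and 3.4.

The following standard argument shows that this is impossible. Every Borel set $B\subset\mathbb N^{\mathbb N}$ is the one-to-one projection of a closed subset of $\mathbb N^{\mathbb N}\times\mathbb N^{\mathbb N}$ [7, §13]. Taking sections of the corresponding tree gives a continuous map $a\mapsto U_a$, where $U_a$ has exactly one branch for $a\in B$ and none otherwise. Every Borel set would thus be a continuous preimage of $\mathcal B$. But there are Borel sets of arbitrarily high class [7, §22]. The proof is complete.

REMARKS. All the $R_g$ pass the usual tests. The $R_g$-density of $Q$ has the product form $a(x)a(y)b(z)$. Its logarithm also satisfies the necessary condition of [3]. Indeed, writing $g=D\chi$, the functions $D(\chi1_{\{|v|\le n\}})$ converge to $g$ in $L_1(Q)$, by (3.2) and dominated convergence.

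Nor does one exponential moment help. Multiplying $R_g$ by $e^f$ and normalizing changes the divergence on $\mathcal E$ only by a constant, and makes $e^{|f|}$ integrable. So the reference PD's in the proof may all be taken with $\int e^{|f|}\,dR<\infty$.

**4. The order of the I-projection.** We apply Section 2 to the set $\mathcal E$ of Theorem 3.1. The constraint functions are $f$ and the functions $1_{\{x=v\}}-\mu(v)$, $1_{\{y=v\}}-\mu(v)$, $1_{\{z=v\}}-\mu(v)$. Thus $w_m=w=1+|f|$ for $m\ge1$, and $D\chi\in\mathcal C_0$ for every finitely supported $\chi$.

For a countable compact set $K$, let $K^{(\alpha)}$ be its Cantor–Bendixson derivatives. Let $\rho(K)$ be the least $\alpha$ for which $K^{(\alpha)}$ is finite.

THEOREM 4.1. *Let $K\subset\Omega_0$ be nonempty and compact, and let $T$ be the tree of prefixes of its points. The I-projection $Q$ of $R_T$ on $\mathcal E$ has order exactly $1+\rho(K)$.*

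COROLLARY 4.1. *For this one $\mathcal E$ and $Q$, every countable ordinal is the order of $Q$ as the I-projection of some strictly positive $R$.*

Indeed, $R=Q$ gives order $0$. The space $\Omega_0$ is countable and has no isolated points, so it is homeomorphic to the rationals. It therefore contains compact sets with any prescribed countable $\rho$.

PROOF OF THEOREM 4.1. Put $R=R_T$. Then $\log q_R-I(Q\|R)=-g_T$.

*Lower bound.* For a controlled function $h$ and $\omega\in K$, put $H(\omega)=\int h\,dP_\omega$. The function $\psi$ decreases along each $\omega$ from $1$ to $\varepsilon(\omega)$, whence

$$\int f\,dP_\omega=2\kappa\varepsilon(\omega),\qquad\int|f|\,dP_\omega=2\kappa(2-\varepsilon(\omega)).\tag{4.1}$$

Suppose that $\zeta=th-w$ satisfies $\int e^\zeta\,dR<\infty$, and that $\omega_i\to r$ in $K$. We claim that

$$\limsup_iH(\omega_i)\le H(r)+2\kappa\varepsilon(r)/t.\tag{4.2}$$

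The PD's $P_{\omega_i}$ converge pointwise to $P_r$. They are dominated by the restriction of $\bar P$ to the diagonal and the cells $s_v,s'_v$, $v\in T$. On these cells $g_T\ge0$, so the restriction has $R$-density in $L\log L(R)$. It therefore integrates $\zeta^+$, and $\int\zeta^+\,dP_{\omega_i}\to\int\zeta^+\,dP_r$. Now write $th=w+\zeta^+-\zeta^-$. Applying (4.1) to $w$ and Fatou's lemma to $\zeta^-$ proves (4.2).

Let $K$ be infinite. We show by induction on $\alpha$ that

$$h\in\mathcal C_{1+\alpha}\quad\text{implies}\quad H\ge-c\,\varepsilon\text{ on }K^{(\alpha)}\text{ for some }c>0.\tag{4.3}$$

Take a sequence $h_n$ witnessing $h\in\mathcal C_{1+\alpha}$, with constant $t$ in (2.1), and let $H_n$ be the corresponding functions on $K$. Lemma 2.1 gives $H\ge\limsup H_n$. So it suffices to prove $H_n\ge-2\kappa\varepsilon/t$ on $K^{(\alpha)}$. Observe that $\varepsilon$ tends to $0$ along any sequence of distinct points.

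If $\alpha=0$, then $H_n=a_n\varepsilon$ for a constant $a_n$, by (4.1). Applying (4.2) at an accumulation point of $K$ gives $a_n\ge-2\kappa/t$.

If $\alpha>0$, then $h_n\in\mathcal C_{1+\beta}$ for some $\beta<\alpha$ depending on $n$. Every $r\in K^{(\alpha)}$ is the limit of distinct points $\omega_i\in K^{(\beta)}$. By induction, $\liminf_iH_n(\omega_i)\ge0$. Now (4.2) gives $H_n(r)\ge-2\kappa\varepsilon(r)/t$. This proves (4.3).

For $h=-g_T$ we have $H=-2\kappa$ on $K$. Since $\varepsilon$ is summable, (4.3) forces $K^{(\alpha)}$ to be finite. So the order is at least $1+\rho(K)$. For finite $K$ this bound also holds. Indeed, $\omega\mapsto\int g_T\,dP_\omega=2\kappa1_K(\omega)$ is not a multiple of $\varepsilon$ on $\Omega$, and so $-g_T\notin\mathcal C_0$.

*Upper bound.* Put $B=w+\Lambda+g_T^-$. Since $\int\exp(\Lambda+g_T^-)\,dR<\infty$, any sequence bounded above by a fixed multiple of $B$ is controlled.

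For $r\in\Omega_0$, let $W_n$ be the set of words of length at most $n$, and consider

$$\frac1{\varepsilon(r)}\Big(-f+\sum_{r'\in\Omega_0\setminus\{r\}}\varepsilon(r')\,g_{A_{r'}\cap W_n}\Big)\in\mathcal C_0 .$$

These functions converge pointwise to $-g_r$ and are at most $2B/\varepsilon(r)$. Thus $-g_r\in\mathcal C_1$ and $-g_r\le2B/\varepsilon(r)$.

For $v\in T$ put $T_v=\{u\in T:u\succeq v\}$. If $A$ is a union of such sets, inspection of the cells, as in (3.3), gives

$$-g_A\le g_T^-+2\Lambda\le2B.\tag{4.4}$$

Changing any $A\subset W$ by finitely many words changes $g_A$ by a bounded member of $\mathcal C_0$. We prove by induction on $\alpha=\rho(K\cap[v])$ that $-g_{T_v}\in\mathcal C_{1+\alpha}$.

If $\alpha=0$, then $g_{T_v}$ is, modulo $\mathcal C_0$, a finite sum of functions $g_r$. The assertion follows.

Let $\alpha>0$. Modulo $\mathcal C_0$, split $g_{T_v}$ into finitely many terms $g_{T_u}$, where each $[u]$ contains at most one point of $K^{(\alpha)}$. If $[u]$ contains none, compactness gives $\rho(K\cap[u])<\alpha$, and the induction hypothesis applies.

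Suppose that $[u]$ contains one such point, $r$. Then $T_u$ is the disjoint union of $A_r\cap T_u$ and the subtrees $T_{u_1},T_{u_2},\dots$ that branch off $r$. Each of these has $\rho(K\cap[u_i])<\alpha$. Hence each function

$$-g_{A_r\cap T_u}-\sum_{i\le n}g_{T_{u_i}}$$

belongs to some $\mathcal C_{1+\beta}$ with $\beta<\alpha$. By (4.4) and the bound on $-g_r$, these functions form a controlled sequence. They converge pointwise to $-g_{T_u}$, which therefore belongs to $\mathcal C_{1+\alpha}$.

Taking $v=\emptyset$ completes the proof.
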